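# Which Recurrences Can Deep Linear Attention Emulate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal linear attention layer can only add to its state, whereas linear RNNs such as DeltaNet also multiply their state by a dense, input-dependent matrix. We determine when a stack of layers of the first kind can emulate the second, for invertible transitions and with memory sublinear in the sequence length $T$. If every product of transitions has its spectrum on the unit circle, then $O(\log T+\log\log(1/\epsilon))$ layers of constant width and logarithmic precision achieve error $\epsilon$ on every input. Otherwise $\Omega(T)$ bits of memory are necessary at any depth. We prove a similar dichotomy for all finite automata. We also show unconditionally that $\Omega(\log T)$ layers are necessary to track the group $A_5$, even with $T^{0.99}$ bits of memory. The construction runs Newton's method on the recurrence, with a new form of damping that shortens its first phase from order $T$ steps to order $\log T$.

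## 1 Introduction

Causal linear attention summarizes a sequence in a running sum of fixed size (Katharopoulos et al., 2020). This makes inference cheap, but a sum neither erases anything nor depends on the order of its terms. Later architectures therefore multiply the state by a transition matrix at each step. Diagonal transitions provide forgetting. Dense ones, as in DeltaNet (Schlag et al., 2021), can compose permutations, which is the standard test of state tracking (Merrill et al., 2024; Grazzi et al., 2025).

Depth is another way to gain this power. Softmax Transformers simulate every finite automaton with $O(\log T)$ layers (Liu et al., 2023), but they do so by looking up earlier positions in a memory of size at least $T$. Stacks of commutative layers also approximate dense recurrences (Muça Cirone et al., 2024; Heo et al., 2026), but those constructions may need exponential width. To our knowledge, it was not known whether plain linear attention can compose $T$ permutations of five objects with $o(T)$ memory, at any depth. This leads to the question:

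> *Which recurrences can linear attention emulate with a small memory, and how many layers does it need?*

Our starting point is the work of Giannou et al. (2024). They compile Newton's method into linear attention layers for in-context regression. A damped phase makes constant progress per step, after which $\log\log(1/\epsilon)$ inexact steps reach error $\epsilon$. We apply this idea to the equations that define a recurrence. Here a Newton step is a prefix sum, so it costs one causal layer. The difficulty is the damped phase, which takes order $T$ steps. We shorten it by restricting the *directions* in which each layer corrects.

**Main contributions.** We classify linear RNNs with invertible transitions, and all finite automata, by whether linear attention can emulate them in sublinear memory.

**Theorem 1.1 (Informal).** *If no product of the transitions of an invertible linear RNN has an eigenvalue off the unit circle, then a linear Transformer of polylogarithmic size emulates it with $O(\log T+\log\log(1/\epsilon))$ attention layers. If no letter of a minimal automaton merges two states within a strongly connected component, then $O(\log T)$ layers emulate it exactly. All other such RNNs and automata require $\Omega(T)$ memory. In general, the depth $\log T$ cannot be improved.*

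The constructions use neither gates nor positional encodings. The lower bounds allow positional encodings and arbitrary feed-forward maps.

## 2 Related work

Merrill et al. (2024) showed that diagonal state-space models of fixed depth cannot track non-solvable groups, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. Merrill et al. (2026) studied the circuit complexity of more general linear RNNs. At fixed precision and unbounded length, Sarrof et al. (2024) and Shakerinava et al. (2026) characterized the languages and groups that diagonal models can handle. Ye et al. (2026) separated linear from full attention by communication arguments. In our setting both depth and precision may grow with $T$.

The closest results concern stacking. Muça Cirone et al. (2024) proved that chained diagonal layers recover the expressivity of dense ones, by computing the path signature level by level. Heo et al. (2026) related depth to the derived series of a Lie algebra. They showed that the local order of approximation doubles with each layer, and that logarithmic depth handles words of bounded length with a state dimension that may be exponential in that length. Our width does not depend on $T$.

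Another line of work iterates on the whole trajectory. The Newton method of Lim et al. (2024) calls a dense linear recurrence as a subroutine. Its diagonal variant (Gonzalez et al., 2024) and fixed-point RNNs (Movahedi et al., 2025) avoid that subroutine, but the number of iterations can be proportional to $T$. A model with reset gates can also run a classical parallel scan. Plain linear attention cannot do this in small memory: by Theorem 5.1, it cannot even retrieve the preceding token.

Several of our tools are classical. The undamped step below is a discrete version of the expansion of Fer (1958) and Iserles (1984), which converges on short paths. Lemma A.3 is analyzed like the randomized Kaczmarz method (Strohmer and Vershynin, 2009). The lower bounds combine the commutator argument of Barrington (1989) with entropy growth and forbidden patterns from the theory of reversible and quantum automata (Nayak, 1999; Golovkins and Kravtsev, 2002). The main new ingredient is the worst-case contraction in Lemma A.6.

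## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $X^*$ for the conjugate transpose. For Hermitian matrices, $\langle H,X\rangle=\operatorname{tr}(HX)$. For a unitary $d\times d$ matrix $R$, let $\operatorname{Log}R$ be the Hermitian matrix with spectrum in $(-\pi,\pi]$ such that $e^{i\operatorname{Log}R}=R$. Its norm is at most $D:=\pi\sqrt d$. Throughout, $T\ge2$ and $\epsilon,\delta\in(0,1/4]$.

### 3.1 The causal linear Transformer

A layer maps embeddings $z_1,\dots,z_T\in\mathbb R^w$ to

$$
F\Big(z_t+\sum_j S_t^{(j)}W_Q^{(j)}z_t\Big),\qquad S_t^{(j)}=\sum_{s\le t}(W_V^{(j)}z_s)(W_K^{(j)}z_s)^\top .
$$

Here $j$ ranges over heads and $F$ is a position-wise ReLU network, which may have several hidden layers. The *depth* $L$ counts attention layers, the *width* is $w$, and the *size* counts all weights. *Precision* $p$ means that embedding coordinates are multiples of $2^{-p}$ of magnitude at most $2^p$. Attention sums are accumulated exactly.

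Our constructions use two operations.

* **Prefix sums.** A head whose key and query both select a constant coordinate computes $\sum_{s\le t}a_s$. Token $t$ then also obtains $\sum_{s<t}a_s$, by subtracting $a_t$.
* **Local computation.** Any Boolean circuit on the bits of an embedding is computed exactly by an $F$ of polynomial size. Indeed, $\operatorname{ReLU}(x-c+1)-\operatorname{ReLU}(x-c)=\mathbf 1[x\ge c]$ for integers $x,c$, which gives both bit extraction and logic gates.

Let $s_t=(s_t^1,\dots,s_t^L)$ collect the attention sums of all layers. The *memory* $B$ is the least number such that, for each $t\le T$, the state $s_t$ takes at most $2^B$ values over all inputs. In particular, $B=O(Lw^2(p+\log T))$.

Our lower bounds use only that $s_0$ is fixed, that the output at $t$ is a function of $(t,x_t,s_t)$ where $x_t$ is the input token, and that

$$
s_t^l=s_{t-1}^l+f_l(t,x_t,s_t^1,\dots,s_t^{l-1}) \tag{1}
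$$

for some functions $f_l$. They therefore also cover feature maps, normalized linear attention and rotary positions.

### 3.2 Recurrences

**Linear RNNs.** Given a set $\mathcal A$ of real $d\times d$ matrices, the recurrence is

$$
h_0=0,\qquad h_t=A_th_{t-1}+b_t,\qquad A_t\in\mathcal A,\quad\|b_t\|\le1 .
$$

Token $t$ contains $(A_t,b_t)$, rounded to the working precision. A Transformer *emulates* the recurrence to error $\epsilon$ if its output at $t$ is within $\epsilon$ of $h_t$, for every input and every $t\le T$. We call $\mathcal A$ *neutral* if every eigenvalue of every finite product of its elements has modulus one.

**Automata.** An automaton has states $q_t=q_{t-1}\cdot x_t$ and emits a function of $(q_{t-1},x_t)$ at time $t$. We take it to be minimal: all states are reachable, and any two are distinguished by the outputs on some word. A *merge* consists of states $q\ne q'$ and a letter $a$ such that $q\cdot a=q'\cdot a=r$, with $q,q',r$ in one strongly connected component.

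**Newton's method for a recurrence.** Consider the products $Y_t=R_t\cdots R_1$ of unitary matrices $R_t=e^{iH_t}$. Any sequence of unitary guesses $U_t$ with $U_0=I$ defines a *correction*:

$$
R'_t=U_t^*R_tU_{t-1},\qquad H'_t=\operatorname{Log}R'_t,\qquad Y_t=U_t\,R'_t\cdots R'_1. \tag{2}
$$

This leaves a problem of the same form. We measure it by the *residual length* $V=\sum_{t\le T}\|H_t\|$, and write $V'$ for the value after a correction. Note that $\|Y_t-I\|\le V$.

Put $U_t=e^{iX_t}$. To first order in $X$ and $H$, the equations $R'_t=I$ read $X_t-X_{t-1}=H_t$. The *Newton step* with step size $\eta\in(0,1]$ is therefore

$$
U_t=\exp\Big(i\eta\sum_{s\le t}H_s\Big). \tag{3}
$$

## 4 Main results for linear RNNs

**Theorem 4.1.** *Let $\mathcal A$ be a bounded set of invertible matrices. The following hold, with constants depending only on $\mathcal A$.*

*(a) If $\mathcal A$ is neutral, then some linear Transformer emulates the recurrence to error $\epsilon$ with depth $O(\log T+\log\log(1/\epsilon))$, width $O(1)$, precision $O(\log(T/\epsilon))$ and size $\operatorname{polylog}(T/\epsilon)$.*

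*(b) Otherwise there is $\epsilon_0>0$ such that every linear Transformer emulating it to error $\epsilon_0$ has memory $\Omega(T)$, whatever its depth.*

**Remark.** DeltaNet uses transitions $I-\beta kk^\top$ with $\|k\|=1$. For $\beta\in\{0,2\}$, the values used to compose permutations, part (a) applies with arbitrary keys. Part (b) applies to an invertible family as soon as it contains one transition with $|1-\beta|\ne1$.

Part (a) reduces to the following statement about products.

**Theorem 4.2.** *For every $d$, there are linear Transformers that read unitary $d\times d$ matrices $R_1,\dots,R_T$ and output every product $Y_t$ to error $\epsilon$, with either of these guarantees.*

*(a) The weights are fixed, the Transformer succeeds on every input, and its depth is $O(d^9\log T)+\lceil\log_2\log_2(2/\epsilon)\rceil$.*

*(b) The weights are random, the Transformer succeeds on each fixed input with probability at least $1-\delta$, and its depth is $O(d\log(dT/\delta))+\lceil\log_2\log_2(2/\epsilon)\rceil$.*

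*Both have one head per layer and width $O(d^2\log 2d)$. The precision is $p=O(\log(dT/\epsilon))$ in (a) and $p=O(\log(dT/(\epsilon\delta)))$ in (b). The size is $\operatorname{poly}(d,p)$.*

*Proof sketch.* We apply corrections until $V\le\epsilon/2$, and output the product of the guesses.

**Step 1: Analyze Newton's method.** The step (3) satisfies $V'\le(1-\eta)V+\eta^2V^2$. Damping thus lowers $V$ by $1/4$ per layer, and once $V\le1/2$ each full step squares it. However, $V$ can start at $TD$.

**Step 2: Correct in commuting directions.** The quadratic term comes from non-commutativity. It disappears if we project each $H_t$ onto the matrices that are diagonal in a fixed basis. A random basis then removes, in expectation, at least a $1/(d+1)$ fraction of every $\|H_t\|^2$, however large $V$ is. This gives (b).

**Step 3: Handle every input.** Earlier guesses rotate the directions used by later layers. An input chosen with knowledge of the weights might therefore keep its residual orthogonal to all of them. To prevent this, we let the guesses move slowly and cycle through several lists of directions. The lists are chosen so that, in every state, most of them span all Hermitian matrices. Changing the list creates a new residual. If many layers change at the same token, their combined cost is still at most the diameter $D$ of the unitary group. Infrequent, simultaneous changes then give $V'\le\frac58V+\operatorname{poly}(d)$ in $\operatorname{poly}(d)$ layers.

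**Step 4: Control rounding.** The identity (2) holds for any guesses. Rounding errors therefore add up and are never amplified.

Appendix A proves the convergence statements, and Appendix B gives the constructions.

## 5 Main results for automata

**Theorem 5.1.** *Fix a minimal finite automaton.*

*(a) If it has no merge, then some linear Transformer computes all of its outputs exactly, on every input of length at most $T$, with depth $O(\log T)$, width $O(1)$, precision $O(\log T)$ and size $\operatorname{polylog}T$.*

*(b) If it has a merge, then every linear Transformer that computes these outputs has memory $\Omega(T)$.*

Part (a) includes the word problem of every finite group, with $O(\log^2T)$ bits of memory. Part (b) includes the automaton that outputs the preceding bit. For linear attention, composing permutations thus takes exponentially less memory than recalling the last token.

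The next result shows that the depth is optimal, even for prediction on random inputs.

**Theorem 5.2.** *Let $x_1,\dots,x_T$ be independent and uniform in the alternating group $A_5$, and let $y_t=x_t\cdots x_1$. The predictions $\hat y_t$ of any linear Transformer with depth $L$ and memory $B$ satisfy*

$$
\frac1T\sum_{t=1}^T\Pr[\hat y_t=y_t]\le\frac1{60}+10\cdot4^L\sqrt{\frac{B+6}{T}} .
$$

*In particular, average accuracy $1/2$ requires $L\ge\frac14\log_2\frac{T}{B+6}-3$.*

**Remark.** Conditioning on the weights extends the bound to random Transformers. Since $A_5$ is a group of $5\times5$ permutation matrices, the term $\log T$ is necessary in both parts of Theorem 4.2 whenever $d\ge5$ and $B\le T^{1-\Omega(1)}$. For every memory budget between a constant multiple of $\log^2T$ and $T^{0.99}$, tracking $A_5$ takes $\Theta(\log T)$ layers.

The lower bounds are proved in Appendix C.

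## 6 Discussion

A transition matrix can reorder information and it can discard information. Our results show that logarithmic depth gives linear attention the first ability, while no depth gives it the second in sublinear memory.

These results concern representation and say nothing about training. The factor $d^9$ is not optimized, and we do not prove that the term $\log\log(1/\epsilon)$ is necessary. If each feed-forward block must have a single hidden layer, the depth of our construction is polylogarithmic. The lower bounds rely on (1), so they do not cover decay gates, convolutions or rounding inside the running sums. The classification of singular transitions, beyond finite automata, remains open.

## A Convergence of the corrections

### A.1 Preliminaries on the unitary group

Let $\operatorname{dist}(R,R')$ be the least Frobenius length of a path of unitary matrices from $R$ to $R'$. It is at least $\|R-R'\|$, and it is invariant under multiplication by a unitary matrix on either side. Geodesics through $I$ are one-parameter subgroups, so $\operatorname{dist}(I,R)=\|\operatorname{Log}R\|$. The correction (2) therefore satisfies

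$$
\|H'_t\|=\operatorname{dist}\big(U_tU_{t-1}^*,\,e^{iH_t}\big)\le D. \tag{4}
$$

**Lemma A.1.** *For Hermitian matrices,*

$$
\operatorname{dist}(e^{iX},e^{iZ})\le\|X-Z\|,\qquad
\operatorname{dist}\big(e^{iX_1}\cdots e^{iX_m},\,e^{i\sum_jX_j}\big)\le\sum_{j<l}\|X_j\|\|X_l\| .
$$

*Proof.* Put $Z_s=Z+s(X-Z)$. The derivative of $e^{iZ_s}$ is $\int_0^1e^{irZ_s}\,i(X-Z)\,e^{i(1-r)Z_s}\,dr$, whose norm is at most $\|X-Z\|$. This gives the first bound.

The path $s\mapsto e^{-is(X+Z)}e^{isX}e^{isZ}$ has speed

$$
\|e^{isX}Ze^{-isX}-Z\|\le s\|XZ-ZX\|\le2s\|X\|\|Z\| .
$$

Integrating over $[0,1]$ gives the second bound for $m=2$. The general case follows by induction and invariance. ∎

### A.2 Newton steps and projected steps

**Lemma A.2.** *The Newton step (3) gives $\|H'_t\|\le(1-\eta+\eta^2V)\|H_t\|$. Hence $V'\le V^2$ when $\eta=1$. If $V\le v$ with $v\ge1/2$, then $\eta=1/(2v)$ gives $V'\le v-1/4$.*

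*Proof.* Lemma A.1 gives $\operatorname{dist}(U_t,e^{i\eta H_t}U_{t-1})\le\eta^2V\|H_t\|$ and $\operatorname{dist}(e^{i\eta H_t},e^{iH_t})\le(1-\eta)\|H_t\|$. Apply (4) and sum over $t$. ∎

For an orthonormal basis of $\mathbb C^d$, let $\Pi$ be the orthogonal projection onto the Hermitian matrices diagonal in that basis. The *projected step* uses $U_t=\exp(i\Pi\sum_{s\le t}H_s)$.

**Lemma A.3.** *The projected step gives $\|H'_t\|\le\|H_t-\Pi H_t\|$. For a uniformly random basis, $\mathbb E\|H_t-\Pi H_t\|^2\le\frac d{d+1}\|H_t\|^2$.*

*Proof.* The matrices $\Pi H_s$ commute, so $U_tU_{t-1}^*=e^{i\Pi H_t}$. The first claim follows from (4) and Lemma A.1. A uniform unit vector $v\in\mathbb C^d$ satisfies

$$
\mathbb E\langle H,vv^*\rangle^2=\frac{\|H\|^2+(\operatorname{tr}H)^2}{d(d+1)} . \tag{5}
$$

Summing over the $d$ basis vectors gives $\mathbb E\|\Pi H\|^2\ge\|H\|^2/(d+1)$. ∎

### A.3 Contraction on every input

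Fix the following parameters, which depend only on $d$:

$$
m=d(d+1)\lceil8\ln(8d^2)\rceil,\qquad K=\lceil33m\ln(14m^2)\rceil,\qquad \Lambda=\lceil16D\rceil,
$$

$$
\rho=\frac1{4m^2},\qquad \alpha=\frac{\rho}{K\Lambda},\qquad M=\frac9\alpha .
$$

Note that $M$ is an integer and $m\alpha(1+D)\le1$.

A *frame* is a list of unit vectors $v_1,\dots,v_m\in\mathbb C^d$. For angles $\theta\in\mathbb R^m$, define

$$
\Phi_j(\theta)=e^{i\theta_1v_1v_1^*}\cdots e^{i\theta_jv_jv_j^*},\qquad
P_j(\theta)=\Phi_{j-1}(\theta)\,v_jv_j^*\,\Phi_{j-1}(\theta)^*,
$$

with $\Phi_0=I$ and $\Phi=\Phi_m$. These maps are $2\pi$-periodic in each angle. The matrix $P_j(\theta)$ has norm one and depends only on $\theta_1,\dots,\theta_{j-1}$. Moving the factors $e^{i\theta_jv_jv_j^*}$ to the right gives

$$
\Phi(\theta+a)\Phi(\theta)^*=e^{ia_1P_1(\theta)}\cdots e^{ia_mP_m(\theta)}. \tag{6}
$$

We measure how well the directions span by

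$$
\sigma(\theta)=\min_{H=H^*,\ \|H\|=1}\Big(\sum_j\langle H,P_j(\theta)\rangle^2\Big)^{1/2}.
$$

**Lemma A.4.** *Let $\|H\|\le D$ and $a_j=\alpha\langle H,P_j(\theta)\rangle$. Then*

$$
\operatorname{dist}\big(\Phi(\theta+a)\Phi(\theta)^*,\,e^{iH}\big)\le\Big(1-\frac{\alpha\,\sigma(\theta)^2}2\Big)\|H\| .
$$

*Proof.* We may assume $H\ne0$. Put $G=\sum_j\langle H,P_j(\theta)\rangle^2$ and $X=\sum_ja_jP_j(\theta)$. Then $\langle H,X\rangle=\alpha G$ and $\|X\|^2\le(\sum_j|a_j|)^2\le m\alpha^2G$. Consequently,

$$
\|H-X\|\le\|H\|-\frac{2\alpha G-m\alpha^2G}{2\|H\|}.
$$

By Lemma A.1, the product in (6) is within distance $m\alpha^2G/2$ of $e^{iX}$, which is within distance $\|H-X\|$ of $e^{iH}$. The total is at most

$$
\|H\|-\frac{\alpha G}{\|H\|}\Big(1-\frac{m\alpha(1+\|H\|)}2\Big)\le\|H\|-\frac{\alpha G}{2\|H\|}.
$$

Finally, $G\ge\sigma(\theta)^2\|H\|^2$. ∎

Say that a frame *spans near* $\theta$ if $\sigma(\theta')\ge1$ whenever $\|\theta'-\theta\|_\infty\le\rho$.

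**Lemma A.5.** *There are $K$ frames such that, for every $\theta\in\mathbb R^m$, at least $3K/4$ of them span near $\theta$.*

*Proof.* Draw all vectors independently and uniformly. Fix $\theta$ and one frame. Since $\Phi_{j-1}(\theta)$ depends only on $v_1,\dots,v_{j-1}$, the vectors $\Phi_{j-1}(\theta)v_j$ are again independent and uniform.

Thus $\sigma(\theta)^2$ is the least eigenvalue of a sum of $m$ independent rank-one projections on the $d^2$-dimensional space of Hermitian matrices. By (5), the expected sum is at least $\mu I$, where $\mu=\lceil8\ln(8d^2)\rceil$. For independent positive semidefinite summands of norm at most one in dimension $n$, the matrix Chernoff inequality (Tropp, 2012) then bounds $\Pr[\lambda_{\min}\le\mu/2]$ by $ne^{-\mu/8}$. As $\mu\ge8$, we get $\Pr[\sigma(\theta)<2]\le1/8$.

By Hoeffding's inequality, the probability that more than $K/4$ frames have $\sigma(\theta)<2$ is at most $e^{-K/32}$. The angles modulo $2\pi$ have a $\rho$-net in $\ell_\infty$ with at most $(14m^2)^m<e^{K/32}$ points. We can therefore choose the frames so that, at every net point, at least $3K/4$ of them have $\sigma\ge2$.

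It remains to pass from the net to all angles. We have $\|P_j(\theta)-P_j(\theta')\|\le2m\|\theta-\theta'\|_\infty$, so $\sigma$ is $2m^{3/2}$-Lipschitz in $\ell_\infty$. Every point within $\rho$ of $\theta$ is within $2\rho$ of the net point nearest to $\theta$, and $4m^{3/2}\rho\le1$. ∎

Fix these frames, and denote their maps by $\Phi^k$ and $P_j^k$ for $0\le k<K$. Given residuals with $\|H_t\|\le D$, a **stage** proceeds as follows.

1. *Set a clock.* Take weights with $\|H_t\|\le\omega_t\le\|H_t\|+1/T$. Put $c_t=\sum_{s\le t}\omega_s$, $n_t=\lfloor c_t/\Lambda\rfloor$ and $k_t=n_t\bmod K$. Call token $t$ *regular* if $n_t=n_{t-1}$. These quantities stay fixed during the stage.
2. *Perform $M$ sweeps.* Each sweep has its own angles, starting from $\theta_0=0$. It sets $\theta_t=\theta_{t-1}+a_t$, where
$$
a_{t,j}=\begin{cases}\alpha\langle H_t,P_j^{k_t}(\theta_{t-1})\rangle&\text{if $t$ is regular,}\\0&\text{otherwise.}\end{cases}
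$$
It then applies the correction $U_t=\Phi^{k_t}(\theta_t)$ and passes the new residuals to the next sweep.

The increment of angle $j$ depends only on the angles with smaller index. A sweep therefore consists of $m$ successive prefix sums, and a stage consists of $1+Mm=O(d^9)$.

**Lemma A.6.** *On every input, a stage gives $V'\le\frac58V+K\Lambda$.*

*Proof.* At most $c_T/\Lambda$ tokens are not regular. By (4), their final residuals have total length at most $Dc_T/\Lambda\le c_T/16$.

At a regular token, $U_t$ and $U_{t-1}$ use the same frame, so Lemma A.4 applies. Its residual never grows during the stage. In particular, $|a_{t,j}|\le\alpha\omega_t$ in every sweep.

Let *chunk* $n$ be the set of regular tokens with $n_t=n$. Its total weight is at most $\Lambda$. Group the chunks into *cycles* $\{rK,\dots,rK+K-1\}$, allowing empty chunks. There are at most $c_T/(K\Lambda)+1$ cycles, and each uses every frame once.

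Fix a cycle and a sweep, and let $\theta$ be that sweep's angles at the start of the cycle. Within the cycle, each angle moves by at most $\alpha K\Lambda=\rho$. By Lemmas A.4 and A.5, there are at least $3K/4$ chunks in which this sweep multiplies every residual norm by at most $1-\alpha/2$.

Counting over all sweeps, at least $K/2$ chunks of the cycle are contracted in at least $M/2$ sweeps. Their residual norms are multiplied by at most $e^{-\alpha M/4}<1/8$. The cycle therefore ends with residual length at most

$$
\frac{K\Lambda}2+\frac{K\Lambda}{16}=\frac9{16}K\Lambda .
$$

Adding the cycles and the remaining tokens gives $V'\le\frac58c_T+\frac9{16}K\Lambda$. The claim follows from $c_T\le V+1$. ∎

## B Constructions of Transformers

### B.1 Proof of Theorem 4.2

**The schedule.** Initially $V\le TD$.

For (a), run $\lceil\log_{8/5}T\rceil$ stages. Lemma A.6 gives $V\le D+\frac83K\Lambda\le3KΛ$. Next take Newton steps with $\eta=1/(2v)$ for $v=3K\Lambda,\ 3K\Lambda-\frac14,\dots,\frac34$. By Lemma A.2, these fewer than $12K\Lambda$ steps give $V\le1/2$.

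For (b), take $n=\lceil2(d+1)\ln(2TD/\delta)\rceil$ projected steps with independent bases. Each basis is independent of the residuals it receives. Lemma A.3 and Jensen's inequality give

$$
\mathbb EV\le TD\Big(\frac d{d+1}\Big)^{n/2}\le\frac\delta2 .
$$

Hence $V\le1/2$ with probability at least $1-\delta$.

In both cases, $\lceil\log_2\log_2(2/\epsilon)\rceil$ full Newton steps then give $V\le\epsilon/2$.

Each token stores its residual, the product of its guesses so far, the clock, and the angles and increments of the current sweep. This takes width $O(m)$. Every guess $U_t$ is a function of prefix sums at $t$. Token $t$ can therefore evaluate both $U_t$ and $U_{t-1}$, and all remaining operations are local.

**Error analysis.** Let $J$ be the total number of corrections and let $\tau=\epsilon/(4(J+1)T)$. Take $p$ to be a sufficiently large multiple of $\log(dT/\tau)$. We store each $H_t$ as a Hermitian matrix on the precision grid, and regard it as representing the exactly unitary matrix $e^{iH_t}$.

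The sums in Newton steps and projected steps are then exact. The clock weights can be chosen on the grid, so the clock is exact too. In a sweep, replace each increment by a grid value within $\tau/(4m)$ of it and of no larger magnitude. The bound on the motion of the angles is unchanged.

In all cases, define $U_t$ exactly from the sums that were actually stored. By (6), the resulting $\operatorname{dist}(I,R'_t)$ exceeds the bound of Lemma A.2, A.3 or A.4, where that lemma applies, by at most $\tau/4$.

By approximately diagonalizing $R'_t$, token $t$ computes a rational Hermitian $X$ with

$$
\|e^{iX}-R'_t\|\le\tau/8,\qquad\|X\|\le\operatorname{dist}(I,R'_t)+\tau/8 .
$$

It suffices to approximate the logarithm of any sufficiently close unitary matrix, so continuity of $\operatorname{Log}$ is not needed. The token then shrinks and rounds $X$ to a Hermitian grid matrix $\hat H_t$ with

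$$
\|\hat H_t-X\|\le3\tau/4,\qquad\|\hat H_t\|\le\max\{0,\|X\|-\tau/2\},
$$

and stores $\hat H_t$ as its new residual. Every upper bound on residual norms in Appendix A now holds for the stored values. In addition, $\|e^{i\hat H_t}-R'_t\|\le\tau$. The initial residuals are obtained from the rounded inputs in the same way.

All factors are unitary. The initialization and each correction therefore perturb the product identity in (2) by at most $T\tau$. Updating the stored product of guesses to accuracy $\tau$ adds at most $J\tau$ in total. The output error is at most

$$
\epsilon/2+(J+1)T\tau+J\tau\le\epsilon .
$$

Each local operation takes $\operatorname{poly}(d,p)$ bit operations, with approximations of the frames or bases built in. By Section 3.1, it is computed by a ReLU network of size $\operatorname{poly}(d,p)$. ∎

### B.2 Proof of Theorem 4.1(a)

We use a standard structural fact (compare Conze and Guivarc'h, 1974), and include its proof.

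**Lemma B.1.** *If $\mathcal A$ is neutral, there are a basis of $\mathbb C^d$ and a block partition in which every $A\in\mathcal A$ equals $R+N$, with $R$ block diagonal and unitary, and $N$ strictly block upper triangular.*

*Proof.* Take a maximal chain of $\mathcal A$-invariant subspaces. On a successive quotient of dimension $n$, the products form an irreducible semigroup $\mathcal S$ whose eigenvalues have modulus one. By Burnside's theorem, $\mathcal S$ contains a basis $Z_1,\dots,Z_{n^2}$ of the $n\times n$ matrices. Since $|\operatorname{tr}(Z_jZ)|\le n$ for all $Z\in\mathcal S$, the semigroup is bounded.

Its closure is a compact semigroup of matrices with $|\det|=1$. The powers of any element have a subsequence converging to an invertible matrix, so suitable arbitrarily large powers tend to $I$. The closure is therefore a compact group. Averaging an inner product over this group makes it unitary. ∎

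Work in this basis, and let $C$ denote constants depending on $\mathcal A$. Write $A_t=R_t+N_t$, $Y_t=R_t\cdots R_1$ and $g_t=Y_t^*h_t$. Then

$$
g_t=g_{t-1}+(Y_t^*N_tY_{t-1})\,g_{t-1}+Y_t^*b_t .
$$

Theorem 4.2(a) supplies $Y_t$, and hence $Y_{t-1}=R_t^*Y_t$, to a chosen accuracy $\xi\le1/4$. The matrix in parentheses is bounded and strictly upper triangular. We can thus compute the coordinates of $g_t$ from last to first, with one prefix sum each, and output $Y_tg_t$.

Round the increments to accuracy $\xi$. Let $G_j$ and $E_j$ be the largest magnitude and error among the last $j$ coordinates, over all $t$. Then $G_0=E_0=0$, and

$$
G_{j+1}\le CT(1+G_j),\qquad E_{j+1}\le CT\big(E_j+\xi(1+G_j)\big).
$$

All values are at most $(CT)^d$, and the output error is at most $\xi(CT)^d$. Taking $\xi=\epsilon/(CT)^d$ gives the stated depth, precision and size. ∎

### B.3 Proof of Theorem 5.1(a)

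Let the automaton have $n$ states and no merge. Within a strongly connected component, each letter is injective on the states that it keeps in that component. Extend these partial injections to a permutation $R_a$ of all states. Theorem 4.2(a) with $\epsilon=1/4$, followed by rounding, gives token $t$ the exact permutation $Y_t=R_{x_t}\cdots R_{x_1}$, and hence also $Y_{t-1}$.

Put $r_t=Y_t^{-1}q_t$. This sequence changes only when the run leaves a component, so it changes at most $n-1$ times. Let $r^{(j)}$ follow $r$ through its first $j$ changes and stay constant afterwards. Thus $r^{(0)}_t=q_0$ and $r^{(n-1)}=r$.

Suppose every token $t$ knows $r^{(j)}_{t-1}$ and $r^{(j)}_t$, in one-hot form. It raises a flag if

$$
(Y_{t-1}r^{(j)}_{t-1})\cdot x_t\ne Y_tr^{(j)}_t .
$$

The first flag occurs exactly at change $j+1$, and there is no flag if that change does not exist. One prefix sum identifies the first flagged token. There the left side equals $q_t$, so this token knows $r_t$. A second prefix sum adds the difference $r_t-r^{(j)}_t$ of one-hot vectors at this and all later positions, producing $r^{(j+1)}$.

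After $2(n-1)$ layers, every token knows $q_{t-1}=Y_{t-1}r_{t-1}$ and can emit the output. ∎

## C Lower bounds

### C.1 The state updates form a solvable group

Let $\Gamma$ be the group of maps that add to each block $s^l$ an arbitrary function of $s^1,\dots,s^{l-1}$. Such a map is inverted one block at a time. By (1), the update $\pi_{t,a}:s_{t-1}\mapsto s_t$ on token $a$ belongs to $\Gamma$. In particular, it is a bijection.

Let $\Gamma_l$ be the subgroup that leaves the first $l$ blocks unchanged, so $\Gamma_0=\Gamma$ and $\Gamma_L=\{\mathrm{id}\}$. Its elements translate block $l+1$ by an amount depending only on unchanged blocks. These translations commute, so the commutator of two elements of $\Gamma_l$ lies in $\Gamma_{l+1}$.

### C.2 Proof of Theorem 4.1(b)

Some product $W=A_\ell\cdots A_1$ has an eigenvalue $\lambda$ with $|\lambda|\notin\{0,1\}$. Replacing $W$ by a power, assume $|\lambda|\le1/4$ or $|\lambda|\ge4$. Choose a row vector $u$ with $uW=\lambda u$, scaled so that an entry of largest modulus is $u_j=1$. Set $\epsilon_0=\min\{1,|\lambda|\}/(7\sqrt d)$.

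Feed the model $n=\lfloor T/\ell\rfloor$ blocks, each with transitions $A_1,\dots,A_\ell$. Set $b_t=0$, except at the end of block $k$, where $b_t=\beta_ke_j$ for a bit $\beta_k$. Fix $\beta_n=0$. The numbers $\zeta_k=uh_{k\ell}$ satisfy $\zeta_k=\lambda\zeta_{k-1}+\beta_k$. The model's output gives an estimate $\hat\zeta_k$ with error at most $\min\{1,|\lambda|\}/7$.

If $|\lambda|\ge4$, distinct bit strings give values of $\zeta_n$ more than $1$ apart. They end with the same token, so they must give distinct states $s_{n\ell}$.

If $|\lambda|\le1/4$, then for $k\ge2$,

$$
\Big|\frac{\hat\zeta_k-\beta_k}{\lambda}-\beta_{k-1}\Big|\le\frac13+\frac17<\frac12 .
$$

Thus $(s_{k\ell},\beta_k)$ determines $\beta_{k-1}$. It also determines $s_{(k-1)\ell}$, by inverting the updates of block $k$. By induction, $s_{n\ell}$ determines all the bits.

In both cases $B\ge n-1$. ∎

### C.3 Proof of Theorem 5.1(b)

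Let $q\cdot a=q'\cdot a=r$ be a merge. There are closed walks at $r$ ending with the edges $q\to r$ and $q'\to r$, both labeled $a$. By repeating each walk, we can make their lengths equal to a common $\ell$. This gives words $u,u'$ of length $\ell-1$ with $r\cdot u=q$ and $r\cdot u'=q'$.

Let $X_t$ be the set of Transformer states reached by inputs of length $t$ that lead the automaton to $r$. Reading $u$ maps $X_t$ injectively, as does reading $u'$. The two images are disjoint, provided enough positions remain to read a fixed word distinguishing $q$ from $q'$. Reading $a$ maps their union injectively into $X_{t+\ell}$.

Hence $|X_{t+\ell}|\ge2|X_t|$ for $t\le T-O(1)$. Since $r$ is reachable, $B\ge T/\ell-O(1)$. ∎

### C.4 Proof of Theorem 5.2

Let $\mu_t$ be the law of $(s_t,y_t)$, where $y_0$ is the identity $e$. The group $\Gamma\times A_5$ acts on such pairs by $(\pi,a)(s,y)=(\pi s,ay)$. With $\gamma_{t,a}=(\pi_{t,a},a)$, we have $\mu_t=\frac1{60}\sum_a\gamma_{t,a}\mu_{t-1}$. Bijections preserve entropy, so in natural units

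$$
\Delta_t:=\operatorname{Ent}(\mu_t)-\operatorname{Ent}(\mu_{t-1})=\frac1{60}\sum_a\operatorname{KL}(\gamma_{t,a}\mu_{t-1}\,\|\,\mu_t),
\qquad\sum_t\Delta_t\le(B+6)\ln2 .
$$

Pinsker's inequality gives $\operatorname{TV}(\gamma_{t,a}\mu_{t-1},\mu_t)\le\sqrt{30\Delta_t}$ for every $a$.

Fix $t$ and define $|\gamma|=\operatorname{TV}(\gamma\mu_{t-1},\mu_{t-1})$. Then $|\gamma^{-1}|=|\gamma|$ and $|\gamma\gamma'|\le|\gamma|+|\gamma'|$. We claim that, for each $0\le l\le L$ and each $a\in A_5$, some $\pi\in\Gamma_l$ satisfies

$$
|(\pi,a)|\le2\cdot4^l\sqrt{30\Delta_t}.
$$

For $l=0$, take $\gamma_{t,e}^{-1}\gamma_{t,a}$. For the inductive step, write $a$ as a commutator of two elements of $A_5$, which is always possible (Ore, 1951). Take the commutator of the two pairs supplied at level $l$. Its first component lies in $\Gamma_{l+1}$, its second is $a$, and subadditivity costs a factor of four.

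At $l=L$ the first component is the identity. Averaging over $a$ shows that $\mu_{t-1}$ is within total variation $2\cdot4^L\sqrt{30\Delta_t}$ of a law in which $y_{t-1}$ is uniform and independent of $s_{t-1}$. Under that law, $y_t=x_ty_{t-1}$ is uniform and independent of $(x_t,s_t)$. Therefore

$$
\Pr[\hat y_t=y_t]\le\frac1{60}+2\cdot4^L\sqrt{30\Delta_t}.
$$

Average over $t$, apply the Cauchy–Schwarz inequality, and use $2\sqrt{30\ln2}<10$. ∎
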